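\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathop{\bf E\/}}
\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\Var}{\mathop{\bf Var\/}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathbb I}
\newcommand{\U}{\mathsf U}
\newcommand{\St}{\mathsf{St}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
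\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Optimal classical shadows of general quantum channels\\ for arbitrary bounded observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical shadow of a quantum channel $\cE$ is a classical record from which $\tr[O\cE(\rho)]$ can be predicted for a state $\rho$ and an observable $O$ that are named only after the experiment. Its cost is known for states, and for unitary channels with observables of constant size. Here we determine it for $d$-dimensional channels of Kraus rank at most $r$, for every $r\ge2$, with arbitrary observables of norm at most one. For every error $\eps$ below a universal constant, the query complexity is
\[
\Theta\Big(\frac{d}{\eps^2}+\min\Big\{\frac{\sqrt r\,d^{3/2}}{\eps},\frac{d^2}{\eps^{4/3}}\Big\}\Big).
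\]
The upper bound follows by applying a known state estimator to Choi states. Our main contribution is the lower bound, which holds against adaptive protocols with unlimited quantum memory. The characterization extends to observables of squared Frobenius norm at most $B$ whenever $B\ge\min\{d,r\}$. For constant $B$ and unrestricted Kraus rank, we show that the complexity is $d/\eps^2+(d/\eps)^{4/3}$ up to a factor $\cO(\log^{1/3}d)$. At fixed error, the linear dependence on $d$ available for unitaries is therefore impossible for general channels.
\end{abstract}

\tableofcontents

\section{Introduction}

An experimenter who studies a quantum process rarely needs its complete description. She needs particular expectation values, although she may not know which ones while the device is running. Classical shadows~\cite{HKP20} address this situation by fixing the measurement first and answering questions later from the stored outcomes.

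We study \emph{classical shadow estimation of channels} (CSEC), the version of this task introduced in~\cite{KTCT23,LLC24}. A learner queries an unknown channel $\cE$ and keeps only classical data. She must later predict $\tr[O\cE(\rho)]$ for a requested pair $(\rho,O)$.

Two special cases are now understood. For states, the optimal rate with joint measurements follows from the estimator of Pelecanos, Spilecki and Wright~\cite{PSW26} and the lower bound of Svetlichnyy~\cite{Sve26}. For $d$-dimensional unitary channels and observables of constant size, He, Li, Scully, Zhou and Yang~\cite{HLS26} obtained the optimal rate $\Theta(\min\{d\eps^{-2},d^{3/2}\eps^{-1}\})$. They asked how the cost depends on the size of the observable, and what survives under noise. For a general channel, arbitrary bounded observables and constant error, these lower bounds give only $\Omega(d)$, while the protocols of~\cite{KTCT23,LLC24} use $\cO(d^3)$ queries.

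We show that the answer is $\Theta(d^2)$, and we determine its joint dependence on the error and on the Kraus rank bound $r\ge2$. One might expect a channel to cost as much as its $d$ output states on a basis of inputs, which would be $d\cdot d^{2/3}$ queries. It costs polynomially more. The same happens for rank-one observables. At small constant error, a state then needs $\Theta(1)$ copies and a unitary needs $\Theta(d)$ queries, whereas we prove that a general channel needs $\widetilde\Theta(d^{4/3})$.

The upper bound is a short consequence of~\cite{PSW26}, so the work lies in showing that adaptivity, quantum memory and the freedom to choose inputs cannot improve it. Our main proof has two parts. The first is an inequality limiting how far any classical record can move the posterior mean of a random channel. The second replaces Kraus operators one at a time to turn this statement about means into a bound in total variation distance. A separate argument, for small observables, shows that $n$ adaptive queries to a sufficiently noisy channel yield total classical Fisher information only $\widetilde\cO(n^{3/2})$.

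We give three applications. Noise of strength comparable to $\eps$ already forces $\Omega(d^2/\eps)$ queries for arbitrary bounded observables. Shadows of a two-outcome measurement cost $\widetilde\Theta(d^{4/3})$ at small constant error. Finally, for observables of constant size we obtain a nearly tight tradeoff between the total number of queries and the number that can be processed coherently.

\section{Optimal classical shadow estimation of quantum channels}

The letters $c,C$ denote positive universal constants, and a tilde on $\cO$ or $\Theta$ hides logarithmic factors. For an $m\times m$ matrix $X$ we write $X^\circ=X-\tr(X)\I/m$.

\begin{problem}[CSEC]\label{prob}
Let $\cE$ be an unknown channel from $\C^d$ to $\C^m$ of Kraus rank at most $r$, and let $1\le B\le m$. A protocol queries $\cE$, with arbitrary ancillas and arbitrary quantum operations between queries, and outputs classical data $y$. It comes with a measurable prediction function $\mathsf{pred}$. For every such $\cE$, every state $\rho$ on $\C^d$, and every Hermitian $O$ with $\|O\|_\infty\le1$ and $\|O^\circ\|_F^2\le B$, we require
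\[
\Pr\big[\,|\mathsf{pred}(y,\rho,O)-\tr[O\cE(\rho)]|\le\eps\,\big]\ge\tfrac23 .
\]
\end{problem}

The choice $B=m$ allows all observables of norm at most one. We write $r=\infty$ when the Kraus rank is unrestricted.

\begin{remark}[Confidence and many requests]\label{rem:median}
The median over $\cO(\log(M/\delta))$ independent runs answers $M$ fixed requests with total failure probability $\delta$. Our lower bounds already hold for $M=1$.
\end{remark}

Kunjummen, Tran, Carney and Taylor~\cite{KTCT23} and Levy, Luo and Clark~\cite{LLC24} measure Choi states one at a time, which costs $\cO(d^2B/\eps^2)$ queries. Full tomography costs $\cO(rdm/\eps^2)$~\cite{MB25,CGO26}. The improvements of~\cite{LYZZ25,HLS26} assume that the channel is unitary. For states, joint measurements were first used by Grier, Pashayan and Schaeffer~\cite{GPS24} in the pure case, and then by~\cite{GLM24,PSW26} in the mixed case. Table~\ref{tab} compares the resulting bounds with ours, which are expressed through
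\begin{equation}\label{eq:Phi}
\Phi:=\frac d{\eps^2}+\min\Big\{\frac{d\sqrt{rB}}{\eps},\Big(\frac{d^2B}{\eps^2}\Big)^{2/3}\Big\}.
\end{equation}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|l|l}
\hline\hline
&\textbf{Upper bounds}&\textbf{Lower bounds}\\\hline
\textbf{Prior work}&$\cO(d^2B/\eps^2)$ \cite{KTCT23,LLC24}&$\Omega(\min\{d/\eps^2,d^{3/2}/\eps\})$, from unitaries \cite{HLS26}\\
&$\cO(rd^2/\eps^2)$ \cite{MB25,CGO26}&$\Omega(\min\{\sqrt{rB}/\eps,B^{2/3}/\eps^{4/3}\})$, from states \cite{Sve26}\\\hline
\textbf{This work}&$\cO(\Phi)$, using \cite{PSW26}&$\Omega(\Phi)$ if $B\ge\min\{d,r\}$\\
&&$\Omega(\Phi/\log^{1/3}d)$ if $r=\infty$, $\eps\le\eps_0\max\{B^{-1},d^{-1/2}\}$\\
\hline\hline
\end{tabular}
\caption{Query complexity of CSEC for $m=d$, $r\ge2$ and $\eps\le\eps_0$.}\label{tab}
\end{table}

\begin{theorem}[Upper bound]\label{thm:upper}
Problem~\ref{prob} can be solved with $\cO(\Phi)$ parallel, non-adaptive queries.
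\end{theorem}

Our main theorem shows that this is optimal. Here and below, $\eps_0>0$ is a sufficiently small universal constant.

\begin{theorem}[Lower bound]\label{thm:main}
Let $2\le d\le m$, $r\ge2$, $0<\eps\le\eps_0$ and $B\ge\min\{d,r\}$. Every protocol for Problem~\ref{prob} makes $\Omega(\Phi)$ queries.
\end{theorem}

For $m=B=d$ the condition on $B$ is automatic, and we obtain the formula in the abstract. The next theorem covers smaller observables when the Kraus rank is unrestricted.

\begin{theorem}[Lower bound for small observables]\label{thm:small}
Let $2\le d\le m$, $r=\infty$ and $0<\eps\le\eps_0$. A protocol for Problem~\ref{prob} makes
\[
\Omega\Big(\frac d{\eps^2}+\frac{(d^2B/\eps^2)^{2/3}}{\log^{1/3}(dB)}\Big)
\]
queries in each of the following cases:
\begin{enumerate}
\item[(a)] $\eps\le\eps_0\max\{1/B,1/\sqrt d\}$, with no restriction on the protocol;
\item[(b)] $B$ is arbitrary, and the predictions are unbiased with variance at most $\eps^2$ for every channel and request.
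\end{enumerate}
\end{theorem}

Case (a) with $B=1$ shows that, for every constant $B$, the complexity is $d/\eps^2+(d/\eps)^{4/3}$ up to a factor $\cO(\log^{1/3}d)$.

\section{Applications}

\subsection{Noisy unitary dynamics}

A unitary channel has a shadow for all bounded observables after $\cO(d^{3/2}/\eps)$ queries~\cite{HLS26}. A small amount of unknown noise rules this rate out, if the predictions must describe the noisy device.

\begin{corollary}[Cost of noise]
Let $m=B=d\ge2$, $0<p\le1$ and $\eps\le\eps_0p$. Under the promise that $\cE=(1-p)\,\mathrm{id}+p\cF$ for some channel $\cF$, Problem~\ref{prob} requires $\Omega(pd/\eps^2+p^{1/3}d^2/\eps^{4/3})$ queries.
\end{corollary}
\begin{proof}
An $n$-query protocol predicts $\cF$ to error $\eps/p$. Simulating it calls $\cF$ a $\mathrm{Binomial}(n,p)$ number of times. Abort if this number exceeds $30pn$, which has probability at most $1/30$. Then restore the success probability by repetition and apply Theorem~\ref{thm:main} with $r=\infty$.
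\end{proof}

Already at $p=\eps/\eps_0$ the bound is $\Omega(d^2/\eps)$, the cost of full tomography of a noiseless unitary~\cite{HKOT23}.

\subsection{Shadows of measurement devices}

\begin{corollary}[Two-outcome measurements]
For every sufficiently small constant $\eps$, predicting the outcome probabilities of an unknown two-outcome measurement on $\C^d$ from a classical shadow takes $\cO(d^{4/3})$ and $\Omega(d^{4/3}/\log^{1/3}d)$ uses of the device.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $m=2$. Conversely, follow a channel with qubit output by each of the three Pauli measurements. Shadows of the three resulting devices give a shadow of the channel with error $\cO(\eps)$. Now apply Lemma~\ref{lem:fisher} and Proposition~\ref{prop:needfisher} with $m=2$.
\end{proof}

\subsection{Protocols with limited coherence}

\begin{corollary}[Coherence tradeoff]
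In the setting of Theorem~\ref{thm:small}(a), suppose that the protocol runs in rounds of $t$ queries and passes only classical information between rounds. Then
\[
\cO\Big(t+\frac d{\eps^2}+\frac{d^2B}{\eps^2\sqrt t}\Big)\text{ queries suffice, and }\ \Omega\Big(\frac d{\eps^2}+\frac{d^2B}{\eps^2\sqrt{t\log(dB)}}\Big)\text{ are necessary.}
\]
\end{corollary}
\begin{proof}
For the upper bound, average independent $t$-query estimates and use~\eqref{eq:var}. For the lower bound, classical Fisher information obeys the chain rule over rounds. With $n$ queries in total, Lemma~\ref{lem:fisher} therefore bounds its trace by $Cn\sqrt{t\log(dB)}$. Use this bound in Appendix~\ref{app:smallend}.
\end{proof}

\section{Technical overview}

\subsection{Establishing the upper bound}

We use the debiased Keyl estimator~\cite[Theorems 1.3 and 1.4]{PSW26}. From $n$ copies of a state $\omega$ of rank at most $r$, it produces a Hermitian matrix $\widehat\omega$ with $\E\widehat\omega=\omega$. For every Hermitian $A$,
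\[
\Var\,\tr[A\widehat\omega]\le\frac2n\tr[A^2\omega]+\frac{\E\ell(\lambda)}{n^2}\tr[A^2].
\]
Here $\ell(\lambda)$ is the number of rows of the Young diagram returned by weak Schur sampling. It satisfies $\E\ell(\lambda)\le C\min\{r,\sqrt n\}$, the estimate behind~\cite[Theorem 1.9]{PSW26}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Prepare $n$ copies of the normalized Choi state $\omega$ of $\cE$, and store $\widehat\omega$. For a request $(\rho,O)$, put $A=d\,O^\circ\otimes\rho^T$ and predict $\tr[A\widehat\omega]+\tr(O)/m$. This is unbiased. Since $\tr[A^2\omega]=d\tr[(O^\circ)^2\cE(\rho^2)]\le4d$ and $\tr[A^2]\le d^2B$, its variance is at most
\begin{equation}\label{eq:var}
\frac{8d}n+\frac{Cd^2B\min\{r,\sqrt n\}}{n^2}.
\end{equation}
For $n\ge C\Phi$ this is at most $\eps^2/3$, and Chebyshev's inequality applies.
\end{proof}

\subsection{Establishing the lower bounds}

\paragraph{Two kinds of requests.}
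For Theorem~\ref{thm:main} we draw a Haar-random Stinespring isometry, with Kraus operators $K_1,\dots,K_r$, and two random orthogonal inputs $\psi,\psi'$. The requested input is always $\psi$. The observable is a noisy version of the output on $\psi$ in one experiment, and of the output on $\psi'$ in the other. A correct shadow tells these experiments apart. We show that a record obtained from few queries cannot.

\paragraph{The posterior mean.}
Let $J$ be the unnormalized Choi operator. We prove that, after $n$ queries,
\[
\E\big\|\E[J\mid y]-\I/m\big\|_F\le\frac C{mr}\sqrt{\frac{n^2}r+nr}.
\]
As in the polynomial method~\cite{BBC01}, the final amplitudes have degree at most $n$ in the isometry. Their effective degree in any fixed combination of Kraus operators is only $\cO(n/r)$, and choosing a combination after the experiment costs an additional $\cO(r)$. This bounds the largest eigenvalue of the posterior mean, and integration by parts then bounds its Frobenius norm. The two terms balance at $r=\sqrt n$, which produces the exponent $2/3$ in~\eqref{eq:Phi}.

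\paragraph{From means to distributions.}
We pass between the two experiments one Kraus operator at a time, following Lindeberg's replacement method. Each step has a term depending only on the posterior mean. Averaging over the inputs shrinks that term by a factor $d$. The rest of the step is controlled by hypercontractivity, because a single vector $K_j\psi$ carries only about $n/(dr)$ of the total degree. This use of hypercontractivity comes from communication lower bounds~\cite{GKK07,KR11}, which were brought to state shadows in~\cite{GPS24}. The proof is in Appendix~\ref{app:main}.

\paragraph{Small observables.}
For Theorem~\ref{thm:small} we bound the trace of the classical Fisher information, in the spirit of Gill and Massar~\cite{GM00}. For states, the growth rate $n^{3/2}$ underlies the work of Chen, Li and Liu~\cite{CLL24}, where it comes from Young diagrams. We obtain it for adaptive channel queries, up to a logarithmic factor, from the chain rule for quantum mutual information and Pinsker's inequality, a combination familiar from~\cite{BH13}. The proof is in Appendix~\ref{app:small}.

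\section{Discussion and outlook}

\paragraph{The remaining parameters.}
We have not proved that $\Phi$ is optimal for every $B$. When $B<\min\{d,r\}$, the dependence on a finite Kraus rank is open in general. For $r=\infty$, Theorems~\ref{thm:main} and~\ref{thm:small}(a) leave the range $1/\eps\ll B\ll d$ with $\eps\gg d^{-1/2}$. There we prove near-optimality only among unbiased protocols. We expect $\Theta(\Phi)$ to hold throughout for $r\ge2$, without a logarithmic factor.

\paragraph{Weak noise.}
Our lower bound for noise of strength $p$ has no matching protocol when the unitary part is also unknown. It would be interesting to keep the Heisenberg rate for that part while paying for the noise separately.

\appendix

\section{Preliminaries}

\subsection{Notation and standard facts}

Logarithms are natural, and $(a)_k=a(a+1)\cdots(a+k-1)$. Sums over outcomes $y$ are read as integrals for continuous outcome sets. We identify $\C^{m\times d}$ with $\C^m\otimes\C^d$, with inner product $\ip XY=\tr[X^\dagger Y]$. The Choi operator of a channel with Kraus operators $K_j$ is $J=\sum_j|K_j\rangle\!\rangle\langle\!\langle K_j|$, so that $\tr[O\cE(\rho)]=\tr[J(O\otimes\rho^T)]$. We write $\tr_{\rm out}$ and $\tr_{\rm in}$ for the two partial traces.

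The set of isometries $\C^d\to\C^D$ is $\St(D,d)$. A standard Gaussian vector is circular complex Gaussian with covariance $\I$, and $\gamma$ denotes its law.

\begin{fact}[Gaussian chaos~\cite{Jan97}]\label{fact:chaos}
If $h$ lies in the Wiener chaos of order $k$ and $\xi$ is standard Gaussian, then $\E_\xi h(\sqrt\eta\,x+\sqrt{1-\eta}\,\xi)=\eta^{k/2}h(x)$. If $h$ is a scalar or Hilbert-valued polynomial of degree at most $k$, then $\|h\|_{L^p(\gamma)}\le(p-1)^{k/2}\|h\|_{L^2(\gamma)}$ for $p\ge2$.
\end{fact}

\begin{fact}[Concentration~\cite{Mec19,Ver18}]\label{fact:conc}
A function on $\St(D,d)$ that is $1$-Lipschitz in Frobenius norm exceeds its Haar median by more than $a$ with probability at most $2e^{-cDa^2}$. A standard Gaussian $m\times s$ matrix $X$ satisfies $\E\|XX^\dagger-s\I\|_\infty\le C(m+\sqrt{sm})$. An $N\times N$ Hermitian matrix with independent $N(0,1)$ coordinates in an orthonormal basis has expected operator norm at most $C\sqrt N$.
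\end{fact}

\begin{fact}[Testers~\cite{CDP09}]\label{fact:tester}
Let $\mathsf O_t,\mathsf I_t$ be the output and input registers of query $t$. For every $n$-query protocol there are operators $T_y\succeq0$ with $\Pr[y]=\tr[T_yJ^{\otimes n}]$. They satisfy
\[
\textstyle\sum_yT_y=\I_{\mathsf O_n}\otimes\Theta_n,\qquad \tr_{\mathsf I_t}\Theta_t=\I_{\mathsf O_{t-1}}\otimes\Theta_{t-1},\qquad\tr\Theta_1=1
\]
for some operators $\Theta_t\succeq0$.
\end{fact}

\begin{lemma}[Restriction]\label{lem:restrict}
Let $d'\le d\le m$ and $m'\le m$. An $n$-query protocol for Problem~\ref{prob} gives an $n$-query protocol for channels from $\C^{d'}$ to $\C^{m'}$ of Kraus rank at most $r-1$, and observables with $\|O\|_\infty\le1$ and $\|O\|_F^2\le B$.
\end{lemma}
\begin{proof}
Regard all spaces as coordinate subspaces of $\C^m$, and let $P$ project $\C^d$ onto $\C^{d'}$. Extend the smaller channel $\cF$ to $\rho\mapsto\cF(P\rho P)+(\I-P)\rho(\I-P)$. This adds one Kraus operator and uses one query to $\cF$. Extend requests by zero.
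\end{proof}

\subsection{Polynomials in an isometry}

In this subsection, polynomials are holomorphic and may take values in a Hilbert space. For $V\in\St(D,d)$ put $\Pi=\I-VV^\dagger$. Write $\partial_\delta f$ for the derivative of $f$ at $V$ in direction $\delta$. Put $\|\nabla f\|^2=\sum_\delta\|\partial_\delta f\|^2$, where $\delta$ runs over a complex orthonormal basis of $\{\delta:V^\dagger\delta=0\}$.

\begin{lemma}[Integration by parts]\label{lem:ibp}
Let $V$ be Haar-random in $\St(D,d)$ with $D>d$. Let $f$ be a polynomial of degree at most $t$, and let $Y$ be a linear operator on $\C^{D\times d}$. Then
\begin{align}
\E\ip f{\partial_{\Pi Y(V)}f}&=\E\Big[\|f\|^2\Big((D-d)\ip V{Y(V)}-\tr[(\Pi\otimes\I)Y]\Big)\Big],\label{eq:ibp}\\
\E\|\nabla f\|^2&\le(D-d)\,t\,\E\|f\|^2.\label{eq:grad}
\end{align}
\end{lemma}
\begin{proof}
First let $f$ be homogeneous of degree $k$ on $\C^M$. Gaussian integration by parts gives
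\[
\E_{w\sim\gamma}\ip f{\partial_{Aw}f}=\E_{w\sim\gamma}\|f\|^2(\ip w{Aw}-\tr A),\qquad \E_\gamma\sum_a\|\partial_af\|^2=k\E_\gamma\|f\|^2.
\]
For a function homogeneous of real degree $2k$, the Gaussian mean is $(M)_k$ times the mean over a uniform unit vector $u$. Subtracting the radial derivative $\partial_uf=kf$, we obtain
\[
\E\ip f{\partial_{(\I-uu^\dagger)Au}f}=\E\|f\|^2(M\ip u{Au}-\tr A),\qquad\E\|\nabla f\|^2=(M-1)k\,\E\|f\|^2.
\]
Different degrees contribute no cross terms, by phase invariance.

Now fix a unit vector $\psi$ and condition on $V(\I-\psi\psi^\dagger)$. Then $u=V\psi$ is uniform in a subspace of dimension $M=D-d+1$, whose projector is $\Pi+uu^\dagger$. Apply the first identity to the compression of $A$ to that subspace. This gives~\eqref{eq:ibp} for $Y(V)=AV\psi\psi^\dagger$, and such operators span all $Y$. Summing the second identity over the $d$ columns gives~\eqref{eq:grad}.
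\end{proof}

\begin{lemma}[Degree in a random direction]\label{lem:degree}
Let $f$ be a polynomial of degree at most $t$ in $X\in\C^{a\times b}$. Suppose it has unit $L^2$ norm for a measure invariant under right multiplication by $\U(b)$. For a uniform unit vector $e\in\C^b$, decompose $f=\sum_kf_k$ by degree in $Xe$, holding $X(\I-ee^\dagger)$ fixed. Then
\[
\E_e\sum_kk(k+1)\|f_k\|_{L^2}^2\le2t^2/b^2+2t/b.
\]
\end{lemma}
\begin{proof}
We may assume that $f$ is homogeneous of degree $t$, and identify it with a symmetric tensor. The degree in $Xe$ is the operator $N=\sum_{i\le t}P_i$, where $P_i$ is the same random rank-one projector acting on the $i$th factor $\C^b$. Thus $\E N=t/b$, and
\[
\E N(N-1)=\sum_{i\ne i'}\frac{\I+\mathrm{SWAP}_{ii'}}{b(b+1)}
\]
has spectrum in $[0,2t^2/b^2]$. Each $N$ generates a subgroup of $\U(b)$, so these operators are self-adjoint for the given $L^2$ inner product.
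\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The term $d/\eps^2$}

This term follows from a standard argument about perturbations orthogonal to the range of an isometry~\cite{FI08,CGO26}.

\begin{lemma}\label{lem:sql}
If $2\le d\le m$, $r\ge2$ and $\eps\le1/3$, then Problem~\ref{prob} requires $\Omega(d/\eps^2)$ queries for every $B\ge1$.
\end{lemma}
\begin{proof}
Restrict to $d'=\lfloor d/2\rfloor$ inputs, and define $V_\theta|i\rangle=\cos\theta_i|2i-1\rangle+\sin\theta_i|2i\rangle$. Let $\Psi(\theta)$ be the purified final state of an $n$-query protocol. Since $V^\dagger\partial_iV=0$, the $n$ terms in the product rule for $\partial_i\Psi$ are orthogonal. Since $\sum_i(\partial_iV)^\dagger\partial_iV=\I$, it follows that $\sum_i\|\partial_i\Psi\|^2=n$.

Choose $\theta$ and $i$ uniformly, and increase $\theta_i$ by $\arcsin(3\eps)\le5\eps$. The final state moves by at most $5\eps\sqrt{n/d'}$ in expectation. On input $|i\rangle$, the expectation of some rank-one projector changes by $3\eps$. The two laws of $y$ must therefore be at total variation distance at least $1/3$, which gives $n\ge d'/(225\eps^2)$.
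\end{proof}

\subsection{The posterior mean of a random channel}

Until Appendix~\ref{app:together}, the letters $d,m,r$ describe the hard instance. We assume $d\ge2$, $m\ge4d$ and $r\ge1$, and put $D=mr$. Let $V=(K_1;\dots;K_r)$ be Haar-random in $\St(D,d)$, with channel $\cE$ and Choi operator $J$.

After purification, a protocol alternates fixed isometries with $n$ applications of $V$. In this subsection we also allow applications of $\I\oplus V$. The final state $\Psi(V)$ is a polynomial of degree at most $n$. So is its component $f_y(V)$ with outcome $y$, and $\Pr[y\mid V]=\|f_y(V)\|^2$. Put $\bar J_y=\E[J\mid y]$.

\begin{lemma}[Largest eigenvalue]\label{lem:spike}
$\E\|\bar J_y\|_\infty\le C(n/r+r)/D$.
\end{lemma}
\begin{proof}
Let $a_y\in\C^{m\times d}$ be a unit top eigenvector of $\bar J_y$. For a unit vector $e\in\C^r$ put $K_e=\sum_je_jK_j$. We will prove, for each fixed $e$, that
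\begin{equation}\label{eq:mgf}
\E\exp\big(cD|\ip{a_y}{K_e}|^2\big)\le C\exp(Cn/r).
\end{equation}
This suffices. Take a $\frac12$-net of unit vectors $e$ with at most $5^{2r}$ elements. Then
\[
\E\|\bar J_y\|_\infty=\E\sum_j|\ip{a_y}{K_j}|^2\le4\E\max_e|\ip{a_y}{K_e}|^2\le\frac4{cD}\log\big(5^{2r}C\exp(Cn/r)\big).
\]

To prove~\eqref{eq:mgf}, change the environment basis so that $K:=K_e=K_1$. For fixed unit vectors $x,x'$ we have $\Pr[|\ip x{Kx'}|^2>a]\le\exp(-(D-1)a)$. A union bound over nets gives $\sigma=C/\sqrt r$ with $\Pr[\|K\|_\infty\le\sigma]\ge1/2$. Let $Q$ be the spectral projector of $|K|=(K^\dagger K)^{1/2}$ for eigenvalues above $2\sigma$. We treat $KQ$ and $K(\I-Q)$ separately.

\emph{Large singular values.} The Frobenius distance from $K$ to the operator-norm ball of radius $\sigma$ is $1$-Lipschitz in $V$ and has median zero. It is at least $\|KQ\|_F/2$. Fact~\ref{fact:conc} gives
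\begin{equation}\label{eq:heavy}
\E\exp\big(cD\|KQ\|_F^2\big)\le C.
\end{equation}

\emph{Small singular values.} Condition on $K_2,\dots,K_r$ and $KQ$. This fixes $S=|K|(\I-Q)$, and $K(\I-Q)=ZS$, where $Z$ is a Haar isometry from the range of $\I-Q$ to the orthogonal complement of the range of $KQ$. The dimensions of these spaces differ by $L=m-d$.

Let $g$ be homogeneous of degree $t$ in $Z$ with $\E\|g\|^2=1$, and let $\|b\|_F\le1$. Put $\alpha^2=L\,\E\|g\|^2|\ip bZ|^2$. Lemma~\ref{lem:ibp} with $Y=|b\rangle\!\rangle\langle\!\langle b|$ and Cauchy--Schwarz give $\alpha^2\le1+\sqrt t\,\alpha$, hence $\alpha^2\le t+2$. Iterating on the polynomials $\ip bZ^pg$ yields
\[
\E\|g\|^2\exp\big(L|\ip bZ|^2/2\big)\le\sum_{p\ge0}\frac{(t+2)_p}{2^pp!}=2^{t+2}.
\]

Decompose $\Psi=\sum_t\Psi_t$ by degree in $Z$. Replacing $Z$ by $\sqrt2Z$ changes $V^\dagger V$ to $\I+S^2\preceq(1+4\sigma^2)\I$. By phase invariance,
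\[
\sum_t2^t\E\|\Psi_t\|^2=\E\|\Psi(\sqrt2Z)\|^2\le\exp(4\sigma^2n).
\]
Apply the preceding bound to each homogeneous part of each $f_y$, with $b=a_yS/(2\sigma)$. Cross terms again vanish by phase invariance, so
\[
\E\exp\Big(\frac L{8\sigma^2}|\ip{a_y}{K(\I-Q)}|^2\Big)\le4\exp(4\sigma^2n).
\]
Since $L/\sigma^2\ge cD$, this and~\eqref{eq:heavy} give~\eqref{eq:mgf} by Cauchy--Schwarz.
\end{proof}

\begin{proposition}[Posterior mean]\label{prop:mean}
$\E\|\bar J_y-\I/m\|_F\le C\sqrt{n^2/r+nr}\,/D$.
\end{proposition}
\begin{proof}
Write $\bar J_y-\I/m=\alpha_yY_y$, with $\alpha_y\ge0$ and $Y_y$ Hermitian and traceless of unit Frobenius norm. Let $Y_y$ act on $V$ by acting on each Kraus operator. The right side of~\eqref{eq:ibp} for $f_y$ equals
\[
\Pr[y]\,\tr\big[\bar J_y\big((D-d)Y_y+\tr_{\rm in}Y_y\otimes\I\big)\big]
=\Pr[y]\,\alpha_y\big(D-d+\|\tr_{\rm in}Y_y\|_F^2\big).
\]
The left side is at most $\E[\|\nabla f_y\|\,\|f_y\|\,(\tr[Y_y^2J])^{1/2}]$. Sum over $y$, and use Cauchy--Schwarz and~\eqref{eq:grad}:
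\[
(D-d)\E\alpha_y\le\sqrt{(D-d)n}\,\big(\E\tr[Y_y^2\bar J_y]\big)^{1/2}\le\sqrt{(D-d)n\,\E\|\bar J_y\|_\infty}.
\]
Lemma~\ref{lem:spike} completes the proof.
\end{proof}

\subsection{Constructing the hard requests}

From now on the protocol queries only $\cE$. In particular, $\Pr[y\mid V]$ is invariant under $\U(r)$ acting on the environment. A vector $z\in\C^D$ has \emph{columns} $z_1,\dots,z_r\in\C^m$.

\begin{construction}\label{con}
Fix an integer $s\ge r$ and $0<\eta\le1/12$. Put $q=\lceil r/2\rceil$, $M=D-d+1$ and $\kappa=\eta/\sqrt s$. All new randomness below is independent of $(V,y)$.
\begin{enumerate}
\item Draw a Haar-random orthonormal pair $\psi,\psi'\in\C^d$.
\item Put $\chi=e^{\mathrm i\vartheta}\varrho\,\psi+\zeta$. Here $\vartheta$ is a uniform phase, $\varrho^2\sim\mathrm{Gamma}(M)$, and $\zeta$ is standard Gaussian in $\{\psi,\psi'\}^\perp$, all drawn independently. Define $\chi'$ from $\psi'$ in the same way, with fresh randomness.
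\item Put $z=V\chi$, so that $z_j=K_j\chi$. With fresh standard Gaussians $\xi,\widehat\xi\in\C^D$, put
\[
x=(z+\xi)/\sqrt2,\qquad v=\sqrt\eta\,x+\sqrt{1-\eta}\,\widehat\xi.
\]
Define $z',x',v'$ from $\chi'$ in the same way, with fresh noise.
\item With a fresh standard Gaussian $m\times s$ matrix $\Xi$, put
\[
W=\sum_{j\le q}v_jv_j^\dagger+\Xi\Xi^\dagger,\qquad W'=\sum_{j\le q}v'_jv_j'^\dagger+\Xi\Xi^\dagger.
\]
\end{enumerate}
\end{construction}

Write $u=V\psi$ and $u'=V\psi'$. Since $\chi\perp\psi'$ and $\|\chi\|^2\sim\mathrm{Gamma}(D-1)$, the law of $z$ given $u'$ is standard Gaussian on $u'^\perp$. Likewise, $z'$ given $u$ is standard Gaussian on $u^\perp$.

\begin{lemma}[Separation]\label{lem:signal}
There are universal constants $p_0,C_1,C_2>0$ with the following property. Put $\Lambda=C_2(m+\sqrt{sm})$. Define $O(W)=W^\circ/\Lambda$ if this matrix has operator norm at most $1$ and squared Frobenius norm at most $\min\{s,m\}$, and $O(W)=0$ otherwise. If $(\eta m)^2\ge C_1s/r$, then
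\[
\Pr\Big[\tr[O(W)\cE(\psi\psi^\dagger)]\ge\frac{\eta m}{40\Lambda}\Big]\ge6p_0,\qquad
\Pr\Big[\tr[O(W')\cE(\psi\psi^\dagger)]>\frac{\eta m}{160\Lambda}\Big]\le p_0.
\]
\end{lemma}
\begin{proof}
Put $\rho=\cE(\psi\psi^\dagger)=\sum_ju_ju_j^\dagger$ and $X=\sum_{j\le q}\ip{u_j}{\rho^\circ u_j}$. As $u$ is a uniform unit vector,
\[
\E\|\rho^\circ\|_F^2=\frac{m^2-1}{m(mr+1)}\in\Big[\frac1{2r},\frac1r\Big],\qquad \E X=\frac qr\E\|\rho^\circ\|_F^2\ge\frac1{4r}.
\]
For standard Gaussian $w\in\C^D$ and $a\le r$, Fact~\ref{fact:chaos} gives $\E\|(\sum_{j\le a}w_jw_j^\dagger)^\circ\|_F^4\le C(rm^2)^2$. Dividing by $\E\|w\|^8\ge D^4$ and using Cauchy--Schwarz, we get $\E X^2\le C/r^2$. Thus $\E\varrho^2X\ge m/8$ and $\E(\varrho^2X)^2\le Cm^2$. By the Paley--Zygmund inequality, $\Pr[\varrho^2X\ge m/16]\ge8p_0$ for a universal $p_0$.

Given $u$, the vector $V\zeta$ has the law of $\tau g$, with $g$ standard Gaussian in $u^\perp$ and $\tau^2\sim\mathrm{Beta}(d-2,M)$ independent ($\tau=0$ if $d=2$). Condition on $u,\tau,\varrho,\vartheta$, and put $\tilde u=(u_1,\dots,u_q,0,\dots,0)\in\C^m\otimes\C^{q+s}$. The stacked vector $(v_1,\dots,v_q,\Xi)$ is Gaussian with mean $\sqrt{\eta/2}\,e^{\mathrm i\vartheta}\varrho\tilde u$. Its covariance is at most $\I$, and has the form $\I_m\otimes\Sigma-\frac12\eta\tau^2\tilde u\tilde u^\dagger$.

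The quantity $T=\tr[W^\circ\rho]$ is the quadratic form of $\rho^\circ\otimes\I$ in this vector. Its conditional mean is $\frac12\eta(\varrho^2-\tau^2)X$, and its conditional variance is at most $(2s+\eta\varrho^2)\|\rho^\circ\|_F^2$. For $T'=\tr[W'^\circ\rho]$ the same computation applies with $\varrho=0$ and $\tau=1$. Since $|X|\le\|\rho^\circ\|_F$,
\[
\E\big(T-\tfrac12\eta\varrho^2X\big)^2\le3s/r+\eta m,\qquad\E T'^2\le3s/r.
\]
The hypothesis implies $\eta m\ge\sqrt{C_1}$. For large $C_1$, Chebyshev's inequality gives $\Pr[T\ge\eta m/40]\ge7p_0$ and $\Pr[|T'|>\eta m/160]\le p_0$.

Finally, given $u'$, the vector $x$ is Gaussian with covariance $\I-\frac12u'u'^\dagger$, so its density with respect to $\gamma$ is at most $2$. If $x$ were standard Gaussian, we would have $\E\|W^\circ\|_\infty\le C(m+\sqrt{sm})$ and $\E\|W^\circ\|_F^2\le2sm^2$. As $\Lambda^2\min\{s,m\}\ge C_2^2sm^2$, Markov's inequality gives $\Pr[O(W)\ne W^\circ/\Lambda]\le p_0$ for large $C_2$.
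\end{proof}

\subsection{Replacing one Kraus operator at a time}

We now show that $(y,\psi,W)$ and $(y,\psi,W')$ have nearly the same law. The first lemma describes how a bounded test can depend on a single column in the presence of $\Xi$.

\begin{lemma}[One column]\label{lem:column}
Let $\varphi$ be a real function on Hermitian matrices with $|\varphi|\le1$. For $a\in\C^m$ put $H(a)=\E\varphi(bb^\dagger+\Xi\Xi^\dagger)$, where $b=\sqrt\eta\,a+\sqrt{1-\eta}\,g$ and $g$ is standard Gaussian. Then
\[
H(a)=h_0+\tr[A(aa^\dagger-\I)]+\cR(a),
\]
where $h_0$ is constant, $\|A\|_F\le\kappa$, and $\cR$ is invariant under $a\mapsto e^{\mathrm i\alpha}a$. Moreover, if $\ell\ge0$, $\|F\|_{L^1(\gamma)}\le1$ and $\|F\|_{L^2(\gamma)}^2\le e^\ell$, then
\[
|\E_\gamma F\cR|\le C\kappa^2(1+\ell)^2.
\]
\end{lemma}
\begin{proof}
The function $h(b)=\E\varphi(bb^\dagger+\Xi\Xi^\dagger)$ is phase invariant. Hence $h=\sum_lh_l$, with $h_l$ phase invariant and in the chaos of order $2l$, and $H=\sum_l\eta^lh_l$.

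Let $X$ be a standard Gaussian $m\times(s+1)$ matrix, and let $w,w'$ be independent uniform unit vectors in $\C^{s+1}$. Right unitary invariance gives
\[
\|h_l\|_2^2=\E_X\big[\varphi(XX^\dagger)\E_wh_l(Xw)\big]\le\|\E_wh_l(Xw)\|_2=\big(\E|\ip w{w'}|^{2l}\big)^{1/2}\|h_l\|_2.
\]
Therefore $\|h_l\|_2^2\le\binom{s+l}l^{-1}\le\min\{1,l/s\}^l$. The term $\eta h_1$ has the form $\tr[A(aa^\dagger-\I)]$ with $\|A\|_F=\eta\|h_1\|_2\le\kappa$. Put $\cR=\sum_{l\ge2}\eta^lh_l$.

Take $p=2+\ell/l$, with conjugate exponent $p'$. Interpolation gives $\|F\|_{p'}\le e^{\ell/p}\le e^l$. By H\"older's inequality and Fact~\ref{fact:chaos},
\[
\eta^l|\E_\gamma Fh_l|\le\beta_l^{\,l},\qquad\beta_l:=e\eta(1+\ell/l)\min\{1,\sqrt{l/s}\}.
\]
We have both $\beta_l\le e\eta+e\kappa\ell$ and $\beta_l\le e\kappa\sqrt l\,(1+\ell)$. If $\kappa\ell\le1/12$, then $\beta_l\le1/2$, and summing over $l\ge2$ proves the claim. Otherwise $|\E_\gamma F\cR|\le2+\beta_1\le C\kappa^2(1+\ell)^2$, since $|H|,|h_0|\le1$.
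\end{proof}

Fix a test $\varphi(y,\psi,W)\in[0,1]$ and an index $j\le q$. Let
\[
\omega=\big(y,\ \psi,\ (v_i)_{i<j},\ (v'_i)_{j<i\le q}\big).
\]
Apply Lemma~\ref{lem:column} to the function
\[
Z\longmapsto\varphi\Big(y,\psi,\ Z+\sum_{i<j}v_iv_i^\dagger+\sum_{j<i\le q}v'_iv_i'^\dagger\Big),
\]
and call the resulting objects $H_\omega,A_\omega,\cR_\omega$. Replacing $v'_j$ by $v_j$ changes the mean of the test by $\E[H_\omega(x_j)-H_\omega(x'_j)]$, which equals
\begin{equation}\label{eq:step}
\tfrac12\E\tr\big[A_\omega(z_jz_j^\dagger-z'_jz_j'^\dagger)\big]+\E\cR_\omega(x_j)-\E\cR_\omega(x'_j).
\end{equation}
The next two lemmas bound these terms.

\begin{lemma}[Leading term]\label{lem:lead}
The first term of~\eqref{eq:step} has absolute value at most
\[
\frac{C\kappa}r\Big(\frac{\sqrt{n^2/r+nr}}d+\sqrt r\Big).
\]
\end{lemma}
\begin{proof}
Let $\mathsf N=\{j\}\cup\{q+1,\dots,r\}$ and $r_*=|\mathsf N|\ge r/2$. Given $(K_i)_{i\notin\mathsf N}$, the remaining Kraus operators form $V_*S$, where $V_*$ is Haar-random in $\St(mr_*,d)$ and $S=(\I-\sum_{i\notin\mathsf N}K_i^\dagger K_i)^{1/2}$. A query to $V$ is then a fixed isometry followed by $\I\oplus V_*$.

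Write the posterior mean of the channel of $V_*$, given $y$ and $(K_i)_{i\notin\mathsf N}$, as $X\mapsto\mathcal Y(X)+\tr(X)\I/m$. The Hilbert--Schmidt norm of the linear map $\mathcal Y$ is the Frobenius norm of its Choi operator. So Proposition~\ref{prop:mean} gives
\[
\E\|\mathcal Y\|_{\rm HS}\le C\sqrt{n^2/r+nr}\,/D.
\]

Condition also on $\psi,\psi',\chi,\chi'$ and on the noise in the columns other than $j$. This determines $\omega$ and reveals nothing more about $V_*$. The Kraus operators indexed by $\mathsf N$ are still exchangeable. With $\Delta=\chi\chi^\dagger-\chi'\chi'^\dagger$, the conditional mean of $z_jz_j^\dagger-z'_jz_j'^\dagger$ is therefore
\begin{equation}\label{eq:condmean}
\frac1{r_*}\Big(\mathcal Y(S\Delta S)+\tr[S^2\Delta]\frac\I m\Big).
\end{equation}

The matrix $\Delta$ is independent of $(V,y)$, and its law is invariant under unitary conjugation. Its second-moment operator has eigenvalue $\E\|\Delta^\circ\|_F^2/(d^2-1)$ on traceless matrices, and $\E(\tr\Delta)^2/d=2(D-1)/d$ on the identity. Both are at most $C(D/d)^2$. Since $\|S\|_\infty\le1$,
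\[
\E_\Delta\|\mathcal Y(S\Delta S)\|_F\le C(D/d)\|\mathcal Y\|_{\rm HS}.
\]

Next, $\tr[S^2\Delta]=\sum_{i\in\mathsf N}(\|z_i\|^2-\|z'_i\|^2)$. Given $u'$, the sum $\sum_{i\in\mathsf N}\|z_i\|^2$ has mean in $[mr_*-1,mr_*]$ and variance at most $D$. The same holds for $z'$ given $u$. Hence $\E|\tr[S^2\Delta]|\le C\sqrt D$. Insert both estimates in~\eqref{eq:condmean} and use $\|A_\omega\|_F\le\kappa$.
\end{proof}

\begin{lemma}[Remainder]\label{lem:rem}
Each of the last two terms of~\eqref{eq:step} has absolute value at most $C\kappa^2\big(1+n^2/(dr)^2\big)$.
\end{lemma}
\begin{proof}
We treat $x_j$. For $x'_j$, exchange the roles of the primed and unprimed variables. Put $V'=V(\I-\psi\psi^\dagger)$ and $\mathcal D=(\psi,\psi',V',y)$. Since $z'=V'\chi'$, the variable $\omega$ is a function of $\mathcal D$, the columns of $x$ other than $j$, and further randomness that is independent of $x$ given $\mathcal D$.

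\emph{Step 1: restoring one direction.} Let $\tilde z=z+gu'$, with $g$ a fresh scalar standard Gaussian, and let $\tilde x=(\tilde z+\xi)/\sqrt2$. Given $\mathcal D$, the vectors $x$ and $\tilde x$ agree on $u'^\perp$. Along $u'$, each has a centered Gaussian component independent of the rest, with variances $1/2$ and $1$ respectively. So the law of $(\mathcal D,x)$ has density at most $2$ with respect to that of $(\mathcal D,\tilde x)$.

\emph{Step 2: a mixture of polynomial densities.} Let $\Pi'=\I-V'V'^\dagger$, and let $f_{y,k}$ be the degree-$k$ part of $u\mapsto f_y(V'+u\psi^\dagger)$. Given $(\psi,\psi',V')$, the vector $\tilde z$ is standard Gaussian in $\C^D$. Averaging over $\vartheta$ gives
\[
\Pr[y\mid\psi,\psi',V',\tilde z]=\sum_k\frac{\|f_{y,k}(\Pi'\tilde z)\|^2}{\|\Pi'\tilde z\|^{2k}}
=\sum_{k,h\ge0}\frac{(k)_h}{h!}\,\frac{\|f_{y,k}(\Pi'\tilde z)\otimes(V'^\dagger\tilde z)^{\otimes h}\|^2}{\|\tilde z\|^{2(k+h)}}.
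\]
The second equality is the binomial series, applied to $\|\Pi'\tilde z\|^2=\|\tilde z\|^2-\|V'^\dagger\tilde z\|^2$.

Regard $k$ and $h$ as hidden random variables, and put $t=k+h$. Given $(\mathcal D,k,h)$, the density of $\tilde z$ with respect to $\gamma$ is proportional to $\|G(\tilde z)\|^2/\|\tilde z\|^{2t}$, for a homogeneous holomorphic polynomial $G$ of degree $t$. Comparing radial laws, we may write
\[
\tilde z=\sqrt\beta\,w,\qquad w\sim\|G(w)\|^2\gamma(\mathrm dw)\ \text{(normalized)},\qquad\beta\sim\mathrm{Beta}(D,t),
\]
with $w$ and $\beta$ independent, and $\beta=1$ if $t=0$.

Lemma~\ref{lem:degree}, applied to $\Psi$ and the direction $\psi$, gives $\E k(k+1)\le2n^2/d^2+2n/d$. The ratio $b=\|\Pi'\tilde z\|^2/\|\tilde z\|^2$ has law $\mathrm{Beta}(M,d-1)$ independently of $k$, and $\E b^{-2}\le4$. Given $b$ and $k$, the variable $t$ is the number of trials needed for $k$ successes of probability $b$. Thus $\E[t(t+1)\mid b,k]=k(k+1)/b^2$, and
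\begin{equation}\label{eq:t}
\E t(t+1)\le8(n^2/d^2+n/d).
\end{equation}

\emph{Step 3: isolating column $j$.} The joint law of $(\mathcal D,\tilde z)$ is unchanged if an independent Haar-random $U\in\U(r)$ is applied to both $V'$ and $\tilde z$. Do this, and absorb $U$ into $G$. Now condition on $\mathcal D,k,h,U,\beta$, on all columns of $w$ and $\xi$ other than $j$, and on the further randomness in $\omega$. This fixes $\omega$.

After multiplication by a uniform phase, the conditional law of $\tilde x_j$ is a mixture $\sum_ap_a\nu_a$. Here $\nu_a$ is the law of $(\sqrt\beta\,w_j+\xi_j)/\sqrt2$ for $w_j\sim\|G_a\|^2\gamma$, and $G_a$ is the normalized part of $G$ of degree $a$ in $w_j$. By a change of variables and Fact~\ref{fact:chaos}, the density of $\sqrt\beta\,w_j$ with respect to $\gamma$ has squared $L^2(\gamma)$ norm
\[
\beta^{-m}(2-\beta)^{-m-2a}\E_\gamma\|G_a\|^4\le\beta^{-m}9^a.
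\]
Mixing with $\xi_j$ does not increase this norm. So the density of $\nu_a$ satisfies the hypothesis of Lemma~\ref{lem:column} with $\ell=m\log(1/\beta)+a\log9$.

Lemma~\ref{lem:degree} and the randomness of $U$ give $\E[a^2\mid t]\le2t^2/r^2+2t/r$. Also, $\log(1/\beta)$ is a sum of $t$ independent exponential variables with rates $D,\dots,D+t-1$, so its second moment is at most $t(t+1)/D^2$. With~\eqref{eq:t}, we get $\E(1+\ell)^2\le C(1+n^2/(dr)^2)$.

\emph{Step 4: conclusion.} Returning from $\tilde x$ to $x$ inserts a weight in $[0,2]$, by Step 1. Since $\cR_\omega$ is phase invariant, we may average the weighted conditional measure over phases. The result is dominated by $2\sum_ap_a\nu_a$, so it equals $2\sum_ap_a\,\phi\,\nu_a$ for a function $0\le\phi\le1$. Apply Lemma~\ref{lem:column} to the density of each $\phi\,\nu_a$, and take expectations.
\end{proof}

Summing~\eqref{eq:step} over $j\le q$ proves the following.

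\begin{proposition}[Indistinguishability]\label{prop:tv}
For every $n$-query protocol, the laws of $(y,\psi,W)$ and $(y,\psi,W')$ are at total variation distance at most $C(\theta+\theta^2)$, where
\[
\theta=\kappa\Big(\frac n{d\sqrt r}+\frac{\sqrt{nr}}d+\sqrt r\Big).
\]
\end{proposition}

\subsection{Completing the proof}\label{app:together}

We return to the parameters of Theorem~\ref{thm:main}, and round $B$ down to an integer. Put
\[
R=\big\lfloor\min\{r-1,(d^2B/\eps^2)^{1/3}\}\big\rfloor\ge1.
\]
The minimum in~\eqref{eq:Phi} is $\Theta(d\sqrt{RB}/\eps)$. Let $C_3\ge64$ be a large constant. If $RB\le C_3/\eps^2$, the theorem follows from Lemma~\ref{lem:sql}. So assume $RB>C_3/\eps^2$.

Use Lemma~\ref{lem:restrict} and Construction~\ref{con} with Kraus rank $R$ and
\[
d'=\max\{2,\lfloor d/4\rfloor\},\qquad m'=\max\{B,d\},\qquad s=\max\{B,R\},\qquad\eta=\frac{200\,\eps\Lambda}{m'},
\]
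where $\Lambda=C_2(m'+\sqrt{sm'})$. If $B\ge d$, then $m'=B$ and $R\le B\eps^{-2/3}$. If $B<d$, then $B\ge r>R$, so $s=B$. In both cases
\[
\min\{s,m'\}=B,\qquad R\le s\le B\eps^{-2/3}.
\]
It follows that $B\ge8$, and hence $m'\ge4d'$. It also follows that
\[
\eta\le C\eps^{2/3},\qquad\kappa\le C\eps/\sqrt B,\qquad(\eta m')^2R/s\ge(200C_2\eps)^2BR\ge C_1,
\]
the last for large $C_3$. For small $\eps_0$, all hypotheses of the construction and of Lemma~\ref{lem:signal} hold.

By Remark~\ref{rem:median}, we may reduce the failure probability to $p_0$ at constant cost. Let $n$ be the resulting number of queries. The requests $(\psi\psi^\dagger,O(W))$ and $(\psi\psi^\dagger,O(W'))$ are admissible, and they are independent of $y$ given $V$. So the accuracy guarantee applies to both.

Consider the test that accepts when the prediction is at least $3\eps$. The thresholds in Lemma~\ref{lem:signal} are $5\eps$ and $5\eps/4$. The test therefore accepts $(y,\psi,W)$ with probability at least $5p_0$, and accepts $(y,\psi,W')$ with probability at most $2p_0$. Proposition~\ref{prop:tv} and $d'\ge d/8$ give
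\[
\kappa\Big(\frac n{d\sqrt R}+\frac{\sqrt{nR}}d+\sqrt R\Big)\ge c.
\]
The last term is at most $\eta$, which is below $c/2$ for small $\eps_0$. Hence
\[
n=\Omega\Big(\min\Big\{\frac{d\sqrt{RB}}\eps,\frac{d^2B}{\eps^2R}\Big\}\Big).
\]
Since $R^3\le d^2B/\eps^2$, the minimum is its first entry. Together with Lemma~\ref{lem:sql}, this proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Until Appendix~\ref{app:smallend}, the dimensions $d,m\ge2$ are arbitrary. Let $\cT$ be the real space of Hermitian operators $G$ on $\C^m\otimes\C^d$ with $\tr_{\rm out}G=0$. If $G\in\cT$ and $\|G\|_\infty\le1$, then $J_G=(\I+G)/m$ is the Choi operator of a channel. For a given protocol, let $P_G(y)$ be the outcome distribution on this channel, and let $g_y(G)\in\cT$ be its gradient. The trace of the Fisher information is
\[
\cI(G)=\sum_y\frac{\|g_y(G)\|_F^2}{P_G(y)}.
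\]

\subsection{The Fisher information of an adaptive protocol}

\begin{lemma}\label{lem:fisher}
Every $n$-query protocol satisfies $\cI(G)\le16n^{3/2}\sqrt{\log(2dm)}$ whenever $\|G\|_\infty\le1/2$.
\end{lemma}
\begin{proof}
We have $J_{G+A}=\frac12J_{2A}+\frac12J_{2G}$. Building the channel $J_{2G}$ and the coin flips into the protocol shows that $\cI(G)$ is four times the value at $0$ for another $n$-query protocol. It therefore suffices to prove $\cI(0)\le4n^{3/2}\sqrt{\log(2dm)}$.

Use Fact~\ref{fact:tester}, and put $\tau_y=T_y/m^n$. Let $\tau_y^{(t)}$ be its marginal on $\mathsf R_t=\mathsf O_t\mathsf I_t$. At $G=0$,
\[
P_0(y)=\tr\tau_y,\qquad g_y=\sum_{t\le n}\Big(\tau_y^{(t)}-\frac\I m\otimes\tr_{\rm out}\tau_y^{(t)}\Big).
\]
Thus $\|g_y\|_1\le2nP_0(y)$, and $\cI(0)\le2n\sum_y\|g_y\|_\infty$.

Choose a sign $b_y$ and a unit vector $a_y$ with $b_y\ip{a_y}{g_ya_y}=\|g_y\|_\infty$. Store them in a register $\mathsf X$ of dimension $2dm$, forming the state
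\[
\Omega=\sum_y|b_y\rangle\langle b_y|\otimes a_ya_y^\dagger\otimes\tau_y.
\]
By Fact~\ref{fact:tester}, $\mathsf O_t$ is maximally mixed and in a product state with $\mathsf I_t\mathsf R_{<t}$. Strong subadditivity gives
\[
I(\mathsf O_t:\mathsf X\mathsf I_t)\le I(\mathsf O_t:\mathsf X\mid\mathsf I_t\mathsf R_{<t})\le I(\mathsf R_t:\mathsf X\mid\mathsf R_{<t}).
\]
By the chain rule, the right sides sum to $I(\mathsf R_{\le n}:\mathsf X)\le2\log(2dm)$.

Consider the observable that multiplies the stored sign by the swap of the stored vector with $\mathsf R_t$. It has norm one. Using this observable for each $t$, then Pinsker's inequality and Cauchy--Schwarz,
\[
\sum_y\|g_y\|_\infty\le\sum_{t\le n}\big\|\Omega_{\mathsf O_t\mathsf X\mathsf I_t}-\Omega_{\mathsf O_t}\otimes\Omega_{\mathsf X\mathsf I_t}\big\|_1
\le\sum_{t\le n}\sqrt{2I(\mathsf O_t:\mathsf X\mathsf I_t)}\le2\sqrt{n\log(2dm)}.\qedhere
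\]
\end{proof}

\subsection{A shadow needs large Fisher information}

\begin{proposition}\label{prop:needfisher}
Let $m$ be even. Suppose that a protocol makes predictions for all channels from $\C^d$ to $\C^m$, all pure inputs, and all projectors of rank less than $m$. Assume one of the following:
\begin{enumerate}
\item[(a)] each prediction is $\eps$-accurate with probability at least $2/3$, and $\eps\le c_0\max\{1/m,1/\sqrt d\}$ for a small universal $c_0$;
\item[(b)] each prediction is unbiased with variance at most $\eps^2$.
\end{enumerate}
Then $\cI_*:=\sup_{\|G\|_\infty\le1/2}\cI(G)\ge c\,d^2m/\eps^2$.
\end{proposition}
\begin{proof}
Let $\psi,\psi'$ be a Haar-random orthonormal pair in $\C^d$. Let $Z$ be an independent Haar-random traceless reflection on $\C^m$. Let $\cT_0\subset\cT$ be the span of tensor products of two traceless Hermitian matrices. It is irreducible under $\U(m)\times\U(d)$ and has dimension $N_0=(m^2-1)(d^2-1)$.

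\emph{Case (b).} Take $A=Z\otimes(\psi\psi^\dagger-\psi'\psi'^\dagger)$, the projector $(\I+Z)/2$, and the input with $\rho^T=\psi\psi^\dagger$. The target has derivative $1/2$ in direction $A$. The Cram\'er--Rao inequality at $G=0$ gives $1/4\le\eps^2\sum_y(\tr g_yA)^2/P_0(y)$. Averaging over $A$, and using $\|A\|_F^2=2m$, we get $1/4\le2m\eps^2\cI(0)/N_0$.

\emph{Case (a).} Define a random real subspace $\cS\subset\cT_0$, of dimension $\nu$, by
\[
\cS=\begin{cases}
\{X\otimes(\psi\psi^\dagger-\psi'\psi'^\dagger):X=X^\dagger,\ \tr X=0\},\quad \nu=m^2-1,&\text{if }m\ge\sqrt d,\\[1mm]
\{Z\otimes(\psi\phi^\dagger+\phi\psi^\dagger):\phi\perp\psi\},\quad\nu=2(d-1),&\text{if }m<\sqrt d.
\end{cases}
\]
Let $\Pi_\cS$ be the orthogonal projection onto $\cS$. By irreducibility, $\E\Pi_\cS$ is $\nu/N_0$ times the projection onto $\cT_0$.

Put $\sigma=C_4\eps\sqrt{m/\nu}$ for a large constant $C_4$. Let $G,G'\in\cT$ have independent $N(0,\sigma^2)$ coordinates, independently of $\cS$. For $0\le\alpha\le\pi$ define
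\[
G_\alpha=G+(\cos\alpha-1)\Pi_\cS G+(\sin\alpha)\Pi_\cS G'.
\]
For each $\alpha$, the matrix $G_\alpha$ is independent of $(\cS,\dot G_\alpha)$, and $\dot G_\alpha$ has covariance $\sigma^2\E\Pi_\cS$.

The endpoints differ by $2\Pi_\cS G$, and we claim that some request separates them.
\begin{itemize}
\item In the first case, write $\Pi_\cS G=X\otimes(\psi\psi^\dagger-\psi'\psi'^\dagger)$. Take $\rho^T=\psi\psi^\dagger$ and the projector onto the positive eigenspace of $X$. The targets differ by $\|X\|_1/m\ge\|X\|_F^2/(m\|X\|_\infty)$.
\item In the second case, write $\Pi_\cS G=Z\otimes(\psi\phi^\dagger+\phi\psi^\dagger)$. Take the projector $(\I+Z)/2$, and let $\rho^T$ project onto $\psi+\phi/\|\phi\|$. The targets differ by $\|\phi\|=\|\Pi_\cS G\|_F/\sqrt{2m}$.
\end{itemize}
The variable $\|\Pi_\cS G\|_F^2/\sigma^2$ is chi-squared with $\nu\ge2$ degrees of freedom, and in the first case $\E\|X\|_\infty\le C\sigma\sqrt m$. So, with probability at least $3/4$, the difference is at least $c\sigma\sqrt{\nu/m}$. This is at least $3\eps$ for large $C_4$.

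Jensen's inequality and Fact~\ref{fact:conc} give
\[
\E\|\Pi_\cS G\|_\infty\le\E\|G\|_\infty\le C\sigma\sqrt{dm}\le CC_4\,\eps\min\{m,\sqrt d\}.
\]
For small $c_0$, the whole path therefore satisfies $\|G_\alpha\|_\infty\le1/2$ with probability at least $3/4$.

When both events hold, the outcome distributions at the endpoints are at total variation distance at least $1/3$. Hence
\[
\frac16\le\frac12\int_0^\pi\E\Big[\mathbf 1_{\{\|G_\alpha\|_\infty\le1/2\}}\sum_y\big|\tr[g_y(G_\alpha)\dot G_\alpha]\big|\Big]\mathrm d\alpha
\le\frac\pi2\,\sigma\sqrt{\frac{\nu\,\cI_*}{N_0}}.
\]
The last step uses the independence above and $\sum_y\|g_y\|_F\le\sqrt{\cI}$. Since $\sigma^2\nu=C_4^2\eps^2m$, the claim follows.
\end{proof}

\subsection{Completing the proof}\label{app:smallend}

In the setting of Theorem~\ref{thm:small}, use Lemma~\ref{lem:restrict} to restrict the output dimension to $m'=\max\{2,2\lfloor B/2\rfloor\}$. Then $B/2\le m'\le2B$, and every projector of rank less than $m'$ is admissible. Proposition~\ref{prop:needfisher} and Lemma~\ref{lem:fisher} give
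\[
c\,d^2B/\eps^2\le\cI_*\le16n^{3/2}\sqrt{\log(2dm')}.
\]
Solving for $n$ and combining with Lemma~\ref{lem:sql} proves the theorem.\qed

\end{document}
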